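# On One-Sided Error Sample-Based Testers without Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldreich and Ron showed that a $q$-query proximity oblivious tester (POT) that is *fair*, meaning that each query is almost uniformly distributed, yields a sample-based tester that uses $O(n^{1-1/q})$ samples. Their transformation preserves one-sided error. We show how much of the one-sided error result survives without fairness. Throughout, the number of queries, the proximity parameter and the rejection probability are constants.

- A one-sided error tester that makes $q$ adaptive queries to a function $f:[n]\to R$, and rejects far functions with probability $\rho$, yields a one-sided error sample-based tester for any larger proximity parameter. It uses $O((n\log|R|)^{1-1/L})$ samples, where $L=1+\lfloor(2^q-2)/\rho\rfloor$. We prove a matching lower bound when $1/\rho$ is slightly larger than an integer, $|R|\ge n$, and the bound is below $n$. In particular, for $\rho<1$ close to 1, the optimal exponent is $1-\frac{1}{2^q-1}$.
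- The exponential loss occurs already for Boolean functions, where $\Omega(n^{1-4/2^q})$ samples may be necessary. Hence the known transformations with exponent $1-1/\mathrm{poly}(q)$ cannot preserve the one-sided error of adaptive testers.
- We answer a question of Goldreich and Ron about the size of the range. Every one-sided error POT over a range of size $\exp(n^{o(1)})$ yields a sample-based tester of sublinear complexity. For every $\gamma>0$, this fails for ranges of size $\exp(n^\gamma)$, even if the sample-based tester may have two-sided error.

**Keywords:** Property Testing, Sample-Based Testers, One-Sided Error, Adaptivity

## 1 Introduction

A property tester must distinguish functions $f:[n]\to R_n$ that have a property from functions that are $\epsilon$-far from it. Usually it chooses the points at which it sees $f$. A *sample-based* tester [8, 10] has no such choice, and sees $f$ at independent uniformly distributed points.

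Goldreich and Ron [10] asked when queries can be replaced by a sublinear number of samples. They considered proximity oblivious testers (POTs), which make a constant number $q$ of queries and reject a function at distance $\delta$ from the property with probability at least $\varrho(\delta)$. If the POT is fair, then $O(n^{1-1/q})$ samples suffice for every fixed $\epsilon$, and one-sided error is preserved [10, Thm. 3.1]. The exponent depends on neither the detection probability $\varrho$, the range, nor the adaptivity of the POT. They also gave an unfair POT for a property that requires $\Omega(n)$ samples [10, Prop. 3.3]. That example has a range of size $\exp(n)$, and they asked whether a much smaller range, such as one of size $n$, would do.

We show that without fairness all three parameters matter, and we quantify their effect. Following [10], we write $\mathtt{OSE}_\Pi(n,\epsilon)$ for the number of samples needed to test $\Pi$ with one-sided error.

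### 1.1 The optimal exponent

Our main result says that, under one-sided error, replacing $q$ adaptive queries can be as costly as replacing $2^q-1$ fair ones.

**Theorem 1.1** (the lower bound): *Fix integers $q\ge2$ and $k\ge1$, and constants $\epsilon\in(0,1)$ and $\rho\in(0,1/k)$. Let $L=1+k\cdot(2^q-2)$. For any ranges of size $|R_n|\ge n$, there is a property $\Pi$ that has a one-sided error $q$-query POT with detection probability $\varrho(\delta)=\min(1,\rho\delta/\epsilon)$, and satisfies*
$$\mathtt{OSE}_\Pi(n,\epsilon)=\Omega\left(\min\left\{n,\ (n\log|R_n|)^{1-1/L}\right\}\right).$$
*Furthermore, for every $\gamma>0$, a lower bound of $\Omega(n^{1-(1/L)-\gamma})$ holds with a range of constant size.*

For example, a three-query POT may reject all $\epsilon$-far functions with probability $0.99$, while $\Omega((n\log n)^{6/7})$ samples are needed. Taking $k$ large shows that, even for $q=2$, no exponent below 1 works for all POTs. The next result shows that Theorem 1.1 cannot be improved.

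**Theorem 1.2** (the matching upper bound): *Fix $q\ge1$, $\rho\in(0,1]$ and $0<\epsilon'<\epsilon<1$. Suppose that $\Pi$ has a one-sided error $q$-query tester, possibly adaptive, that rejects every $\epsilon'$-far function with probability at least $\rho$. Then*
$$\mathtt{OSE}_\Pi(n,\epsilon)=O\left((n\log|R_n|)^{1-1/L}\right),\qquad\text{where } L=1+\left\lfloor\frac{2^q-2}{\rho}\right\rfloor .$$

Theorem 1.2 applies to every one-sided error POT, with $\rho=\varrho(\epsilon')$. If we apply it to the POT of Theorem 1.1, with $\rho$ close to $1/k$ and $\epsilon'$ close to $\epsilon$, then the two values of $L$ coincide and the bounds match up to a constant factor. For other values of $\rho<1$, the two theorems determine the optimal $L$ up to a factor of two (take $k=\lceil1/\rho\rceil-1$).

We prove both theorems for any division of the queries into rounds. If the rounds have $q_1,\dots,q_d$ queries, then $2^q$ is replaced by $\prod_i(q_i+1)$.

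### 1.2 Boolean functions

For Boolean functions, Dall'Agnol, Gur and Lachish [3] transform any adaptive $q$-query tester into a two-sided error tester that uses $n^{1-1/O(q^2\log^2q)}$ samples. This avoids the exponential loss caused by first making the tester non-adaptive. We show that an exponential loss is unavoidable if one-sided error is to be kept.

**Theorem 1.3** (an exponential loss for Boolean functions):

1. *For every $q\ge3$, there is a Boolean property $\Pi$ that has a one-sided error $q$-query POT with $\varrho(\delta)=\delta$, while $\mathtt{OSE}_\Pi(n,1/5)=\Omega(n^{1-4/2^q})$.*
2. *For every $\epsilon\in(0,1/2)$ there is a constant $c$ such that, for every $q>c$, some Boolean property $\Pi$ satisfies the following. It is $\epsilon$-testable with one-sided error using $q$ queries, and with two-sided error using $O(1/\epsilon)$ samples, but $\mathtt{OSE}_\Pi(n,1-\epsilon)=\Omega(n^{1-2^{c-q}})$.*
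3. *For every $q\ge3$, there is a union of $\mathrm{poly}(n)$ Boolean properties, each having a POT as in Item 1, such that every one-sided error $1/5$-tester for the union makes $\Omega(n^{1-4/2^q})$ queries, even if it is adaptive.*

The union in Item 3 has a $q$-query MA proof of proximity [11] of logarithmic length, in which the proof names one of the properties. Thus, removing such a proof also incurs an exponential loss under one-sided error, whereas with two-sided error the loss is polynomial [3]. By Theorem 1.2, the exponent $1-\Theta(2^{-q})$ is the right one in all three items. (For Item 3, reduce the error and reuse one sample for all the properties.)

### 1.3 The size of the range

The answer to the question of [10] is negative for ranges of size $n$, and the threshold is at $\exp(n^{o(1)})$.

**Theorem 1.4** (the threshold for the size of the range):

1. *If $\log|R_n|=n^{o(1)}$ and $\Pi$ has a one-sided error POT, then $\mathtt{OSE}_\Pi(n,\epsilon)\le n^{1-\Omega(1)}$ for every fixed $\epsilon>0$.*
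2. *For every $k\ge1$ and $\epsilon\in(0,1)$, there is a property with $\log|R_n|=O(n^{1/k})$ that has a non-adaptive one-sided error two-query POT with $\varrho(\delta)=\delta/k$, but requires $\Omega(n)$ samples for $\epsilon$-testing, even with two-sided error.*
3. *The range in Item 2 is optimal when $\epsilon>k/(k+1)$. If $\Pi$ has such a POT and $\log|R_n|=o(n^{1/k})$, then $\mathtt{OSE}_\Pi(n,\epsilon)=o(n)$.*

### 1.4 Related work

Fischer, Goldhirsh and Lachish [4] removed the fairness condition for Boolean one-sided error POTs. The work closest to ours is that of Fischer, Lachish and Vasudev [5]. They transform a *non-adaptive* one-sided error tester, which makes $q$ queries after a preliminary error reduction, into a one-sided error tester that uses $O(n^{1-1/q^2}\log|R_n|)$ samples. This gives the non-adaptive case of Item 1 of Theorem 1.4. Making a tester non-adaptive costs about $|R_n|^{q-1}$ queries, so their result does not cover adaptive testers over a range of size $n$.

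Adaptive testers were treated in [3], as discussed above. For the related task of relaxed local decoding, Goldberg, Gur and Saraogi obtained sampling rate $n^{-\Omega(1/q)}$, first for non-adaptive decoders [6] and then for adaptive ones [7]. The earlier lower bounds that we know of for constant-size ranges have the form $n^{1-\Theta(1/q)}$ (see [11] and [3]).

Our upper bound borrows several ideas. Enumerating the values of a function on a small "kernel" comes from [4, 5]. Applying Janson's inequality to a well-spread family of query sets follows [6], and the token-shifting argument there is a non-adaptive relative of Claim 4.1.3. Bounding the number of adaptively built kernels through short descriptions is in the spirit of Kleitman and Winston [13]. The new ingredient is a counter that measures the progress of an adaptive execution (Claim 4.1.2). The example in Section 6 composes code-based secret sharing [14] recursively, as in [1]. Rounds of adaptivity in testing were studied by Canonne and Gur [2].

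### 1.5 Organization

Section 2 contains definitions and a lemma about trees. The lower bound is proved in Section 3, and the upper bound in Section 4. Theorems 1.3 and 1.4 are proved in Sections 5 and 6, respectively.

## 2 Preliminaries

### 2.1 Testers and their schedules

A property is $\Pi=\bigcup_n\Pi_n$, where $\Pi_n$ is a non-empty set of functions from $[n]$ to a finite set $R_n$. We write $\ell=\log_2|R_n|\ge1$. The distance $\delta_\Pi(f)$ is the least fraction of values of $f$ that must be changed to obtain a member of $\Pi_n$, and $f$ is $\epsilon$-far if $\delta_\Pi(f)>\epsilon$.

An *$\epsilon$-tester* accepts members of $\Pi$ and rejects $\epsilon$-far functions, each with probability at least $2/3$. It has *one-sided error* if it never rejects a member. A *one-sided error POT* [9] with (monotone, positive) detection probability $\varrho$ makes a constant number of queries, never rejects a member, and rejects each non-member $f$ with probability at least $\varrho(\delta_\Pi(f))$.

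A *sample of size $s$* consists of $s$ independent uniform points of $[n]$, and we denote the set of these points by $S$. We call $S$ *consistent* for $f$ if some member of $\Pi$ agrees with $f$ on $S$. A one-sided error tester must accept when $S$ is consistent, and may reject otherwise. Hence $\mathtt{OSE}_\Pi(n,\epsilon)$ is the least $s$ such that, for every $\epsilon$-far $f$, a sample of size $s$ is consistent with probability at most $1/3$.

**Definition 2.1** (schedules): *An oracle machine has* schedule $(q_1,\dots,q_d)$ *if it works in $d$ rounds, and in round $i$ makes $q_i$ queries that are determined by its coins and by the answers from earlier rounds. Queries may be repeated. The* capacity *of the schedule is $Q=\prod_{i}(q_i+1)-1$.*

Every $q$-query machine has schedule $(1,\dots,1)$, whose capacity is $2^q-1$. A non-adaptive one has schedule $(q)$, whose capacity is $q$.

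Asymptotic notation refers to $n\to\infty$, and hidden constants may depend on all parameters other than $n$ and $\ell$. Our constructions assume that $n$ is large. For the remaining values of $n$, we let $\Pi_n$ contain all functions.

### 2.2 Forcing in trees

The *$p$-weight* of a family of sets is the sum of $p^{|W|}$ over its members $W$. A sample of size at most $pn$ contains a fixed set $W$ with probability at most $p^{|W|}$. So the $p$-weight bounds the probability that the sample contains some member of the family.

**Lemma 2.2** (forcing is rare): *Consider a rooted tree whose nodes are points of $[n]$, each having at most $B$ children. Call a node* $t$-forced *by $S$ if it lies in $S$ or has more than $t$ children that are $t$-forced. If $\binom{B}{t+1}(2p)^{t+1}\le p$, then a sample of size at most $pn$ makes any fixed node $t$-forced with probability at most $2p$.*

**Proof:** A *certificate* for $v$ is either $\{v\}$ or a union of certificates for $t+1$ distinct children of $v$. The node $v$ is $t$-forced exactly when $S$ contains one of its certificates. Certificates for distinct children are disjoint. By induction on the height, the certificates for $v$ therefore have $p$-weight at most $p+\binom{B}{t+1}(2p)^{t+1}\le2p$. ■

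## 3 The lower bound

The following result implies Theorem 1.1. Indeed, the factor $n^{-c/\ell}$ is $\Omega(1)$ when $\ell\ge\log_2n$, and is at least $n^{-\gamma}$ when $\ell$ is a large enough constant.

**Theorem 3.1** (Theorem 1.1, generalized): *Fix a schedule with at least two queries and capacity $Q$, an integer $k\ge1$, and constants $\epsilon\in(0,1)$ and $\rho\in(0,1/k)$. Let $L=1+k(Q-1)$. There is a constant $c$ such that, for any ranges with $\ell\ge c$ for all large $n$, some property $\Pi$ satisfies the following.*

1. *$\Pi$ has a one-sided error POT with the given schedule and with $\varrho(\delta)=\min(1,\rho\delta/\epsilon)$.*
2. *$\mathtt{OSE}_\Pi(n,\epsilon)=\Omega\left(\min\{n,(n\ell)^{1-1/L}\}\cdot n^{-c/\ell}\right)$.*

**Proof:** The domain is a tree of depth $L$. Each node either holds the symbol $\bot$, or names a small fraction of its children that may hold $\bot$. The root names no child, so in a legal labeling few leaves hold $\bot$. If many leaves hold $\bot$, then a search along a random path finds an unauthorized passage to $\bot$. In contrast, a sparse set of $\bot$'s can be authorized by their parents, and so it refutes nothing.

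*The parameters.* Let $\alpha=\min(1,\epsilon/(k\rho))>\epsilon$, and set $m=\alpha n$ and $\eta=(1-\epsilon/\alpha)/3$. Define
$$r=\min\left\{\lfloor\ell\rfloor,\lfloor\gamma n^{1/(L-1)}\rfloor\right\},\qquad b=\left\lfloor\left(\frac{(1-\eta)m}{r^{L-1}}\right)^{1/L}\right\rfloor,\qquad t=\left\lfloor\frac{\eta r}{L}\right\rfloor,$$
where the constant $\gamma>0$ is small enough to ensure $b\ge2L/\eta$. For large $c$ and $n$ we have $t\ge1$, and hence $t=\Theta(r)$.

*The tree.* The root is at level 0 and has $b$ children, which are colored arbitrarily by elements of $[r]$. Each node at levels $1,\dots,L-1$ is called *inner*, and has $b$ children of each color in $[r]$. There are $N=r^{L-1}b^L$ leaves and $I\le2N/b$ inner nodes. Since $b\ge2L/\eta$, we have
$$(1-2\eta)m\le N\le(1-\eta)m\qquad\text{and}\qquad N+L\cdot I\le m.\tag{1}$$
We identify the inner nodes and the leaves with points of $[n]$. The values at the other points are unconstrained.

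*The property.* A *symbol* is either $\bot$ or a *list*, which is a set of at most $t$ colors. There are at most $2^r\le|R_n|$ symbols. We fix a map from $R_n$ onto the symbols and read all values through it. By convention, the root holds the empty list.

Let $v$ be a child of $u$. The edge $(u,v)$ is *listed* if $f(u)$ is a list containing the color of $v$. It is *open* if it is listed or $f(u)=\bot$. The constraint on this edge is as follows.

- If $v$ is inner, then $f(v)=\bot$ if and only if the edge is open.
- If $v$ is a leaf, then $f(v)=\bot$ only if the edge is open.

The property $\Pi_n$ consists of the functions that violate no constraint.

Call a node *excused* if the path from the root to it contains a listed edge. We use two facts, which hold for every $f$.

(a) At most $\eta N$ leaves are excused. This is because each edge of a random root-to-leaf path is listed with probability at most $t/r\le\eta/L$.

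(b) Suppose that no edge on the path to $v$ is violated. If $v$ is inner, then $f(v)=\bot$ if and only if $v$ is excused. If $v$ is a leaf, then $f(v)=\bot$ only if $v$ is excused. This follows by induction along the path.

For a given $f$, let $A$ be the number of unexcused leaves that hold $\bot$. Let $V$ be the probability that a random root-to-leaf path contains a violated edge.

**Claim 3.1.1** *It holds that $\delta_\Pi(f)\cdot n\le A+I\cdot V$.*

**Proof:** Obtain $g$ from $f$ by writing $\bot$ at every excused inner node, and writing the empty list at every unexcused node that holds $\bot$. Here "excused" refers to $f$. An edge $(u,v)$ is open under $g$ exactly when $u$ is excused or the edge is listed under $f$, that is, exactly when $v$ is excused. Hence $g\in\Pi$.

We changed $A$ leaves. By (b), we changed an inner node only if its path contains a violated edge, and such nodes form at most a $V$ fraction of each level. ■

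*The POT.* We use a search procedure on positions $1,\dots,Q$ that hold symbols. Add two fictitious positions: position 0 holds a list, and position $Q+1$ holds $\bot$. The procedure maintains an interval whose left end holds a list and whose right end holds $\bot$, starting with $[0,Q+1]$. In round $i$ it queries the $q_i$ positions that split the interval into $q_i+1$ equal parts, and moves to a part that satisfies the invariant. Since $Q+1=\prod_i(q_i+1)$, it ends with two adjacent positions, each of which is fictitious or was queried.

For $i=0,\dots,k$, let $j_i=1+i(Q-1)$, so that $j_0=1$ and $j_k=L$. The POT selects a uniform root-to-leaf path $v_0,\dots,v_L$ and takes one of the following actions, whose probabilities are valid by (1).

1. With probability $N/m$, it selects $i\in\{0,\dots,k-1\}$ uniformly, and runs the search on the $Q$ nodes $v_{j_i},\dots,v_{j_{i+1}}$.
2. With probability $LI/m$, it reads the endpoints of a uniformly selected edge of the path.
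3. Otherwise, it does nothing.

It rejects if it knows the values at both endpoints of a violated edge, where the value at the root is always known. Thus it has one-sided error, and it fits the given schedule.

**Claim 3.1.2** *The POT rejects $f$ with probability at least $\rho\cdot\delta_\Pi(f)/\epsilon$.*

**Proof:** Suppose that $v_L$ is unexcused and holds $\bot$. Let $i\in\{0,\dots,k-1\}$ be the least index with $f(v_{j_{i+1}})=\bot$, and consider the search for this $i$. It cannot end at $[Q,Q+1]$, because position $Q$ holds $\bot$. If it ends at $[0,1]$, then $f(v_{j_i})=\bot$. In this case $i=0$ by minimality, and the edge $(v_0,v_1)$ is seen to be violated. Otherwise, the search finds an edge whose upper endpoint holds a list and whose lower endpoint holds $\bot$. This edge is not listed, since $v_L$ is unexcused, and so it is violated.

Hence the first action rejects with probability at least $A/(kN)$. The second rejects with probability at least $V/L$. By Claim 3.1.1, the total rejection probability is at least
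$$\frac{A}{km}+\frac{IV}{m}\ \ge\ \frac{\delta_\Pi(f)}{k\alpha}\ \ge\ \frac{\rho\cdot\delta_\Pi(f)}{\epsilon}.\qquad■$$

This establishes Item 1. For Item 2, let $f_\bot$ be a constant function whose value represents $\bot$. By (a) and (b), every member of $\Pi$ differs from $f_\bot$ on at least $(1-\eta)N>(1-3\eta)m=\epsilon n$ points. So $f_\bot$ is $\epsilon$-far.

**Claim 3.1.3** *If no child of the root is $t$-forced by $S$, then $S$ is consistent for $f_\bot$.*

**Proof:** We define $g\in\Pi$ from the top down, while maintaining that the edge entering each forced node is open. This holds vacuously at level 1.

If the edge entering $v$ is open, set $g(v)=f_\bot(v)$, which opens all edges leaving $v$. Otherwise $v$ is not forced, so it has at most $t$ forced children. Let $g(v)$ be the list of their colors, which opens the edges entering them. Outside the tree, let $g=f_\bot$. All constraints hold. Every node in $S$ is forced, so $g$ agrees with $f_\bot$ on $S$. ■

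Let $\beta=2er/t=\Theta(1)$ and $p=(\beta b)^{-1-1/t}$. Then
$$\binom{rb}{t+1}(2p)^{t+1}\le(\beta bp)^{t+1}=p.$$
By Lemma 2.2, a sample of size at most $pn$ forces some child of the root with probability at most $2pb\le2/\beta<1/2$. By Claim 3.1.3, it follows that
$$\mathtt{OSE}_\Pi(n,\epsilon)>pn\ge\beta^{-2}\cdot\frac nb\cdot n^{-1/t}\ge\beta^{-2}\cdot(nr)^{1-1/L}\cdot n^{-O(1/r)}.$$
If $r=\lfloor\ell\rfloor$, this is the claimed bound. Otherwise $r=\Theta(n^{1/(L-1)})$, and the right-hand side is $\Omega(n)$. ■

**Digest.** The sample is typically useless until a node has more sampled children than its list can cover. This point is determined by the branching of the tree, which is roughly $n^{1/L}$. The cost of the search is only logarithmic in $L$. The POT is unfair because it often queries inner nodes, which are a small part of the domain.

## 4 The matching upper bound

We prove the following statement, which concerns one function at a time. Theorem 1.2 is obtained by setting $Q=2^q-1$ and $\theta=\epsilon-\epsilon'$.

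**Theorem 4.1** (Theorem 1.2, generalized): *Fix a schedule with $q$ queries and capacity $Q$, and constants $\rho,\theta\in(0,1]$. Let $L=1+\lfloor(Q-1)/\rho\rfloor$. Let $T$ be a machine with this schedule that never rejects a member of $\Pi$. Suppose that $T$ rejects, with probability at least $\rho$, every function that differs from $f$ on at most $\theta n$ points. Then a sample of size $O((n\ell)^{1-1/L})$ is consistent for $f$ with probability at most $1/3$.*

### 4.1 A covering lemma

A *$p$-random set* contains each point of $[n]$ independently with probability $p$. We use Janson's inequality [12, Thm. 2.14] in the following form. For a non-empty family $\mathcal G$ of non-empty sets, let $\mu=\sum_{F\in\mathcal G}p^{|F|}$. Let $\Delta$ be the sum of $p^{|F\cup F'|}$ over all ordered pairs of intersecting members, including the pairs with $F=F'$. Then a $p$-random set contains no member of $\mathcal G$ with probability at most $\exp(-\mu^2/(2\Delta))$.

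**Lemma 4.2** (a family is either sampled or covered): *Let $\mathcal F$ be a family of non-empty subsets of $[n]$, each of size at most $q$. Let $p\in(0,1]$, $M>0$ and $C=q^24^{q+1}$. Then at least one of the following holds.*

1. *A $p$-random set contains a member of $\mathcal F$ with probability at least $1-e^{-M}$.*
2. *There are sets $H_1,\dots,H_q$ with $|H_a|\le CMp^{-a}$ such that every $F\in\mathcal F$ satisfies $|F\cap H_a|\ge a$ for some $a\in[q]$.*

**Proof:** For each $u\in[q]$, choose a maximal family $\mathcal G_u$ of $u$-element members of $\mathcal F$ such that every non-empty set $A$ with $|A|\le u$ lies in at most $\lceil p^{|A|-u}\rceil$ of its members. For this family, $\mu_u=|\mathcal G_u|p^u$. Grouping the pairs by their intersection gives
$$\Delta_u\le\sum_{F\in\mathcal G_u}\ \sum_{\emptyset\ne A\subseteq F}2p^{|A|-u}\cdot p^{2u-|A|}\le2^{q+1}\mu_u.$$
If $\mu_u\ge2^{q+2}M$ for some $u$, then Item 1 follows from Janson's inequality. So assume otherwise.

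Call a non-empty set $A$ *$u$-saturated* if it lies in exactly $\lceil p^{|A|-u}\rceil$ members of $\mathcal G_u$. Every $u$-element $F\in\mathcal F$ contains a $u$-saturated set. Indeed, if $F\in\mathcal G_u$ then $F$ itself is one, and otherwise this follows from maximality. By double counting, the number of $u$-saturated sets of size $a$ is at most
$$\binom ua|\mathcal G_u|\,p^{u-a}\le4^{q+1}Mp^{-a}.$$
Item 2 follows by letting $H_a$ be the union, over all $u$, of the $u$-saturated sets of size $a$. ■

### 4.2 Proof of Theorem 4.1

Let $C$ be as in Lemma 4.2, and set
$$\lambda=\ln(10(L+1)),\qquad x=(\theta n\ell/\lambda)^{1/L},\qquad p=4C\ell/x,\qquad M_j=\lambda x^j.$$
Note that $pn=O((n\ell)^{1-1/L})$.

If $p>1/2$, then we can afford $\lceil n\ln(3/\theta)\rceil$ samples. By Markov's inequality, with probability at least $2/3$ they miss at most $\theta n$ points. Such a sample is inconsistent, because every member of $\Pi$ differs from $f$ on more than $\theta n$ points. We may therefore assume that $p\le1/2$, which implies $x\ge8$.

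Fix $g\in\Pi$. For $K\subseteq[n]$, let $h_K$ be the function that equals $g$ on $K$ and $f$ elsewhere. For coins $\omega$, let $P_K(\omega)$ be the set of points outside $K$ that $T$ queries when run on $h_K$ with coins $\omega$. If this execution rejects, then $f$ and $g$ differ somewhere in $P_K(\omega)$, since otherwise $T$ would also reject $g$. So $P_K(\omega)$ is non-empty, and a sample that contains it rules out $g$.

**The revealing process (used only in the analysis).** For $j=0,1,\dots,L$, stage $j$ is as follows.

1. Let $K_j$ be the union of the sets $H_{i,a}$ from earlier stages for which $i+a\le j$. In particular, $K_0=\emptyset$. Read $g$ on $K_j$.
2. Let $\mathcal F_j$ consist of the sets $P_{K_j}(\omega)$, for all $\omega$ on which $T$ rejects $h_{K_j}$.
3. If Item 1 of Lemma 4.2 holds for $\mathcal F_j$, $p$ and $M_j$, halt with output $\mathcal F_j$. Otherwise, select sets $H_{j,1},\dots,H_{j,q}$ as in Item 2, by a fixed rule that depends only on $j$ and $\mathcal F_j$.

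Thus $H_{j,a}$ is revealed after a delay of $a$ stages, which matches the factor $p^{-a}$ in its size.

**Claim 4.1.1** *If stage $j\le L$ is reached, then $\ell\cdot|K_j|\le M_j-\lambda$. In particular, $|K_j|\le\theta n$.*

**Proof:** The case $j=0$ is trivial. Since $C\ell/p=x/4$ and $C\ell\ge1$, we have $\ell\cdot|H_{i,a}|\le\lambda x^i(x/4)^a$. Using $x/4\ge2$, for $j\ge1$ we get
$$\ell\cdot|K_j|\le\sum_{i<j}2\lambda x^i(x/4)^{j-i}\le\frac23M_j\le M_j-\lambda.$$
Finally, $M_L=\theta n\ell$. ■

To show that the process halts, we attach a counter to each $\omega$. Let $(q_1,\dots,q_d)$ be the schedule, and let $w_i=\prod_{i'>i}(q_{i'}+1)$. In the execution on $h_K$ with coins $\omega$, let $y_i$ be the number of queries of round $i$ that fall in $K$. Define
$$\Phi_\omega(K)=\sum_{i=1}^dy_iw_i\ \in\ \{0,1,\dots,Q\}.$$
For the schedule $(1,\dots,1)$, this is the number whose binary digits record which queries fall in $K$, with the first query being the most significant. Enlarging $K$ may change an answer, and with it all later queries. The counter increases nevertheless.

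**Claim 4.1.2** *If $K\subseteq K'$, then $\Phi_\omega(K')\ge\Phi_\omega(K)+|P_K(\omega)\cap K'|$.*

**Proof:** Let $a=|P_K(\omega)\cap K'|$. The functions $h_K$ and $h_{K'}$ agree outside $K'\setminus K$. So if $a=0$, the two executions coincide, and so do the counters.

Otherwise, let $i$ be the first round in which the execution on $h_K$ queries $K'\setminus K$, and let $a'\ge1$ be the number of such queries in this round. The two executions make the same queries in rounds $1,\dots,i$. Hence the first $i-1$ digits are unchanged, and the $i$-th digit grows by $a'$.

In its later rounds, the execution on $h_K$ makes at least $a-a'$ queries outside $K$. Since $\sum_{i'>i}q_{i'}w_{i'}=w_i-1$, these rounds contribute at most $w_i-1-(a-a')$ to $\Phi_\omega(K)$. Therefore
$$\Phi_\omega(K')-\Phi_\omega(K)\ \ge\ a'w_i-(w_i-1)+(a-a')\ =\ (a'-1)(w_i-1)+a\ \ge\ a.\qquad■$$

**Claim 4.1.3** *For every $g\in\Pi$, the process halts with an output at some stage $j\le L$.*

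**Proof:** Suppose that it does not. Then $H_{j,a}$ is defined for all $j\le L$, and we use these sets to define $K_j$ also for $j>L$, as in Step 1. Fix $\omega$ and write $\phi_j=\Phi_\omega(K_j)$. By Claim 4.1.2, this sequence is non-decreasing.

Call a stage $j\le L$ *rejecting* if $T$ rejects $h_{K_j}$ on coins $\omega$. For such a stage, there is an $a\ge1$ such that $P_{K_j}(\omega)$ has at least $a$ points in $H_{j,a}\subseteq K_{j+a}$. By Claim 4.1.2,
$$\phi_{j+a}\ge\phi_j+a.\tag{2}$$

We show by downward induction that at most $Q-\phi_j$ stages in $[j,L]$ are rejecting. This is trivial for $j>L$, and it follows from monotonicity if stage $j$ is not rejecting. If stage $j$ is rejecting, take $a$ as in (2). The number of rejecting stages in $[j,L]$ is then at most $a+(Q-\phi_{j+a})\le Q-\phi_j$.

Next, at most $Q-1$ stages in $[1,L]$ are rejecting. To see this, let $j$ be the first of them. If $\phi_j\ge1$, we are done. If $\phi_j=0$, then the execution on $h_{K_j}$ never queries $K_j$, so it coincides with the execution on $f=h_{K_0}$. In that case stage 0 is also rejecting, and it is one of at most $Q$ rejecting stages in $[0,L]$.

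On the other hand, by Claim 4.1.1, each of $h_{K_1},\dots,h_{K_L}$ is rejected with probability at least $\rho$. For a random $\omega$, the expected number of rejecting stages in $[1,L]$ is thus at least $\rho L>Q-1$, a contradiction. ■

We now let $g$ vary. Up to and including stage $j$, the process is a deterministic decision tree that reads at most $(M_j-\lambda)/\ell$ values of $g$. Hence at most $2^{M_j-\lambda}\le e^{M_j-\lambda}$ different families are output at stage $j$. For each of them, a $p$-random set contains no member of the family with probability at most $e^{-M_j}$. So, with probability at least $1-(L+1)e^{-\lambda}=0.9$, a $p$-random set contains a member of every possible output. By Claim 4.1.3, such a set rules out every $g\in\Pi$.

Finally, let $Z$ be a Poisson variable with mean $n\ln(1/(1-p))\le2pn$. A sample of size $Z$ forms a $p$-random set, and $\Pr[Z>20pn]\le0.1$. Therefore a sample of size $\lceil20pn\rceil$ is consistent with probability at most $0.2$. ■

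## 5 Boolean functions

In Section 3, a single query reads an entire list. Reading a list bit by bit would cost at least as much as the search. We therefore use lists of length one, store them in the Hadamard code, and read only a few bits of the encoding.

### 5.1 The construction

Fix integers $a,\tau\ge1$ and a constant $\eta\in(0,1/4)$, and let $L=2^a$. Let $\Gamma$ be a vector space over $\mathrm{GF}(2)$ of constant size $|\Gamma|\ge2L/\eta$, and let $G=|\Gamma|^{\tau+1}$.

Consider a tree of depth $L$ in which every non-leaf node has $b$ *groups* of $G$ children each. The children in a group are labeled by the tuples $(c;y_1,\dots,y_\tau)\in\Gamma^{\tau+1}$, and $c$ is called the child's *color*. Each group also has a *table*, with one entry for each $y\in\Gamma$.

We identify the non-root nodes and the table entries with distinct points of $[n]$, taking $b$ as large as possible. The number of table entries is at most a $1/|\Gamma|$ fraction of the number of nodes. Hence $b=\Theta(n^{1/L})$, and for large $n$ the number of leaves is $N\ge(1-\eta)n$. By convention, the root has value 0.

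For $f:[n]\to\{0,1\}$, the *check* of a leaf $z$, whose path is $v_0,\dots,v_L=z$, proceeds as follows.

1. If $f(z)=0$, pass.
2. Otherwise, use binary search, with $a$ queries, to find $j$ such that $f(v_{j-1})=0$ and $f(v_j)=1$.
3. Let $c$ be the color of $v_j$, and take $y_1,\dots,y_\tau$ from the label of $z$. Pass if and only if, for every $i\in[\tau]$, entry $y_i$ in the table of the group containing $v_j$ equals $\langle c,y_i\rangle$.

Let $\Pi_n$ be the set of functions for which all leaves pass.

**Lemma 5.1** (the POT): *For every $f$, at least $\delta_\Pi(f)\cdot n$ leaves fail. Hence, checking a random leaf is a one-sided error POT with $1+a+\tau$ queries and $\varrho(\delta)=\delta$.*

**Proof:** The check of a leaf reads no other leaf. So resetting the failing leaves to 0 yields a member of $\Pi$. ■

**Lemma 5.2** (few leaves of value 1 pass): *Let $\xi=(3/4)^\tau+\eta$. For every $f$, at most $\xi N$ leaves have value 1 and pass. In particular, the all-ones function is at distance at least $(1-\xi)(1-\eta)$ from $\Pi$.*

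**Proof:** Say that a table *favors* $c$ if it agrees with $y\mapsto\langle c,y\rangle$ on more than $3/4$ of its entries. Distinct linear functions agree on exactly half of $\Gamma$, so a table favors at most one color. For a random leaf $z$, the probability that some $v_j$ has the color favored by the table of its group is therefore at most $L/|\Gamma|\le\eta$.

Now fix everything about $z$ except the part $y_1,\dots,y_\tau$ of its label. This determines whether the foregoing event occurs. It also determines the index $j$ that Step 2 would find, together with the color and the table used in Step 3. The $y_i$'s remain uniform and independent. So, if the event does not occur, Step 3 would pass with probability at most $(3/4)^\tau$. ■

**Lemma 5.3** (refutations are rare): *Let $p=1/(8bG^2)=\Theta(n^{-1/L})$. There is a family $\mathcal W$ of sets of size at most $2^L$, having $p$-weight at most $2p$, such that every set $S$ containing no member of $\mathcal W$ is consistent for the all-ones function.*

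**Proof:** The *items* of a group are its children and its table entries, so a group has at most $2G$ items. A leaf or a table entry is *forced* if it lies in $S$. Any other node is forced if it lies in $S$ or one of its groups has two forced items.

Define certificates as in Lemma 2.2: a certificate for a node is the node itself (unless it is the root), or a union of certificates for two items in one of its groups. The only certificate for a table entry is the entry itself. By induction, the certificates for any node have size at most $2^L$ and $p$-weight at most
$$p+b\binom{2G}{2}(2p)^2\le2p.$$
Let $\mathcal W$ be the family of certificates for the root.

Suppose that the root is not forced. Define $g$ to be 1 on the forced nodes and 0 on the other nodes. Consider a group that belongs to an unforced node and contains a forced child $v$. Then $v$ is the only forced item of this group, so no entry of its table lies in $S$. We write in this table the linear function given by the color of $v$. At all remaining points, we set $g=1$.

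The function $g$ equals 1 on $S$. When a leaf of value 1 is checked, Step 2 finds a forced child of an unforced node, and so Step 3 passes. Hence $g\in\Pi$. ■

### 5.2 Proof of Theorem 1.3

By Lemma 5.3, a sample of size at most $pn=\Omega(n^{1-2^{-a}})$ is consistent for the all-ones function with probability at least $1-2p>1/3$. This gives the lower bounds in Items 1 and 2, once the parameters are set.

**Item 1.** Take $\tau=1$, $a=q-2$ and $\eta=0.01$. The POT is given by Lemma 5.1. By Lemma 5.2, the all-ones function is at distance at least $0.24\cdot0.99>1/5$ from $\Pi$.

**Item 2.** Take $\eta=\epsilon/20$, and take $\tau$ such that $\xi\le\epsilon/10$. Let $c=\lceil3/\epsilon\rceil+\tau$ and $a=q-c$. The all-ones function is then $(1-\epsilon)$-far.

The one-sided error tester queries $\lceil3/\epsilon\rceil$ random leaves. It completes the check of the first one that has value 1, if there is one, and rejects if this check fails. It makes at most $q$ queries. If $f$ is $\epsilon$-far, then more than $\epsilon N$ leaves have value 1 and fail, whereas at most $\epsilon N/10$ have value 1 and pass. So the tester rejects with probability at least $(1-e^{-3})\cdot\frac{10}{11}>2/3$.

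The leaves of value 1 form at most an $\epsilon/10$ fraction of the domain if $f\in\Pi$, and more than an $\epsilon$ fraction if $f$ is $\epsilon$-far. With two-sided error, $O(1/\epsilon)$ samples distinguish these cases.

**Item 3.** Let $\Pi$ be as in Item 1, and let $w=2^L$. Select a list $\Sigma$ of $n^{w+1}$ independent uniform permutations of $[n]$. For sets $W,W'$ of equal size $u\le w$, the expected number of $\pi\in\Sigma$ with $\pi(W)=W'$ is $|\Sigma|/\binom nu\ge n$. By the Chernoff bound, this number exceeds twice its expectation with probability at most $e^{-n/3}$. There are only polynomially many pairs $(W,W')$, so we can fix $\Sigma$ such that this happens for none of them.

Let $\Pi^*$ be the union, over $\pi\in\Sigma$, of the properties $\{g\circ\pi^{-1}:g\in\Pi\}$. Each of these has the required POT, and the all-ones function is $1/5$-far from $\Pi^*$. For *any* set $S$ of size at most $pn$, we have
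$$\Pr_{\pi\in\Sigma}\left[\exists W\in\mathcal W:\ \pi(W)\subseteq S\right]\le\sum_{W\in\mathcal W}2\binom{|S|}{|W|}\Big/\binom{n}{|W|}\le\sum_{W\in\mathcal W}2p^{|W|}\le4p<1.$$
So, for some $\pi\in\Sigma$, the set $\pi^{-1}(S)$ contains no member of $\mathcal W$. By Lemma 5.3, some member of $\Pi^*$ equals 1 on $S$. Thus a one-sided error tester that makes at most $pn$ queries never rejects the all-ones function. ■

## 6 The threshold for the size of the range

In this section we prove Theorem 1.4. Item 1 follows from Theorem 1.2, with $\epsilon'=\epsilon/2$ and $\rho=\varrho(\epsilon/2)$.

For Item 3, choose $\epsilon'\in(k/(k+1),\epsilon)$, and apply Theorem 4.1 with the schedule $(2)$, $\rho=\epsilon'/k$ and $\theta=\epsilon-\epsilon'$. Here $Q=2$ and $L=k+1$, and $(n\ell)^{k/(k+1)}=o(n)$ when $\ell=o(n^{1/k})$.

**Proof of Item 2:** Since the tester may have two-sided error, it is not enough to deny it a refutation. We hide the answer statistically, by sharing a secret recursively down a tree.

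Take a complete $B$-ary tree of depth $k$ whose nodes, including the root, are points of $[n]$. We take $B$ as large as possible, so the number of leaves is $B^k=(1-o(1))n$. Let $\beta=(1-\epsilon)/(10k)$, $t=\lfloor\beta B\rfloor$ and $\kappa=2(t+1)$. Let $\mathbb F$ be a finite field of constant size $|\mathbb F|\ge2^{3/\beta}$. Fix vectors $u_0,\dots,u_B\in\mathbb F^\kappa$ such that:

(i) any $t+1$ of them are linearly independent;

(ii) every non-zero vector is orthogonal to fewer than $2\kappa$ of them.

Such vectors exist. Indeed, random vectors violate (i) with probability at most $2^{B+1}|\mathbb F|^{t+1-\kappa}$, and violate (ii) with probability at most $2^{B+1}|\mathbb F|^{-\kappa}$. Both quantities are at most $2^{1-2B}$.

The range is $R_n=\mathbb F^\kappa$, so $\ell=O(n^{1/k})$. The *secret* of a node $v$ is $\langle f(v),u_0\rangle$. The edge from $v$ to its $i$-th child is *satisfied* if the secret of that child equals $\langle f(v),u_i\rangle$. The property $\Pi_n$ consists of the functions for which all edges are satisfied and the secret of the root is 0.

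*The POT.* The POT selects a uniform root-to-leaf path, and reads the endpoints of a uniform edge on it. It rejects if this edge is unsatisfied, or if it has read the root and found a non-zero secret.

Call a node *flawed* if the secret of the root is non-zero or the path to the node contains an unsatisfied edge. Let $V$ be the fraction of flawed leaves. The POT rejects with probability at least $V/k$. On the other hand, going from the top down and giving each flawed node a value with the required secret yields a member of $\Pi$. At most a $V$ fraction of each level is flawed, so $\delta_\Pi(f)\le V$. Hence the detection probability is at least $\delta_\Pi(f)/k$.

*Two distributions.* For $\sigma\in\{0,1\}$, define $\mathcal D_\sigma$ as follows. The root is assigned the secret $\sigma$. From the top down, each node receives a uniform value subject to its assigned secret, and this value assigns secrets to its children so that all edges are satisfied. Points outside the tree receive the value 0. Every function drawn from $\mathcal D_0$ is in $\Pi$.

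Let $f$ be drawn from $\mathcal D_1$, and let $g\in\Pi$. If a node has different secrets under $f$ and $g$, then by (ii) so do at least $B-2\kappa\ge(1-5\beta)B$ of its children. The secrets of the root differ. Hence $f$ and $g$ differ on at least a $(1-5\beta)^k\ge(1+\epsilon)/2$ fraction of the leaves, and $f$ is $\epsilon$-far for large $n$.

*Indistinguishability.* Fix a set $S$, and let the *view* of $v$ be the values at the points of $S$ in the subtree of $v$. We claim that if $v$ is not $t$-forced by $S$, then the distribution of its view does not depend on the secret assigned to $v$.

The proof is by induction on the height. Since $v\notin S$, its view consists of the views of its children, which are independent given their secrets. By the induction hypothesis, the views of the unforced children do not depend on their secrets. There are at most $t$ forced children, and by (i) their secrets are uniform and independent whatever the secret of $v$ is. The claim follows.

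Let $p=\beta/(4e)$. For large $n$,
$$\binom B{t+1}(2p)^{t+1}\le(2ep/\beta)^{t+1}=2^{-(t+1)}\le p.$$
By Lemma 2.2, a sample of size at most $pn$ makes the root $t$-forced with probability at most $2p$. So the labeled samples obtained under $\mathcal D_0$ and $\mathcal D_1$ are at variation distance at most $2p<1/3$. It follows that every sample-based $\epsilon$-tester for $\Pi$ uses more than $pn=\Omega(n)$ samples. ■
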